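# Limited memory BFGS method with one small or vanishing Hessian eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper sharpens the R-linear convergence theorem of Biglari and Ebadian for their modified limited memory BFGS method, in the case where the Hessian at the minimizer has a single small eigenvalue $\lambda_1$. The objective is convex and twice continuously differentiable, the initial matrices and their inverses are bounded, and any Wolfe steps are allowed. The memory must exceed a threshold that is very large, but independent of the dimension and of $\lambda_1$. If $\lambda_1>0$, the error is eventually halved every $O(\log(1/\lambda_1))$ iterations, whereas earlier estimates give at least order $1/\lambda_1$. If $\lambda_1=0$ and the objective is sufficiently smooth and has finite order along the null direction, the error after $k$ iterations is eventually below $\exp(-c\sqrt k)$. Quadratic examples show that the logarithm cannot be removed and that the bound can fail for small memory. The results also hold for the standard LBFGS update.

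**Keywords** Large scale nonlinear optimization · Limited memory quasi-Newton method · Modified secant equation · Singular Hessian · R-linear convergence

**Mathematics Subject Classification** 90C06 · 90C53

## 1 Introduction

This paper is concerned with the speed at which limited memory quasi-Newton methods solve the problem

$$\min f(x),$$

where $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable, with Hessian $G$, and $n\ge2$ may be arbitrarily large.

The LBFGS method [10] builds its Hessian approximation from the last $m$ steps. Liu and Nocedal [7] proved that it converges R-linearly with Wolfe steps if $M_1I\preceq G\preceq M_2I$, with $M_1>0$, on a convex initial level set, and the initial matrices and their inverses are bounded. Biglari and Ebadian [3, Theorem 1] proved the same for a modified method, MLBFGS, which also uses function values. Mannel [8] weakened the smoothness assumptions for LBFGS and obtained multi-step Q-linear convergence of the iterates. These analyses compare each step with a gradient step, so their bound on the number of iterations needed to halve the error is at least of order $M_2/M_1$.

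Without uniform convexity, linear rates are known under Łojasiewicz inequalities with exponent $1/2$, for a structured LBFGS method [9] and for full BFGS [5]. Such inequalities fail at an isolated minimizer with singular Hessian. For general convex functions there are polynomial rates for BFGS [5] and for a regularized LBFGS method [13]. Superlinear rates are known on strongly convex problems for variants that aggregate the stored pairs [2] or, under an additional assumption, select them greedily [6].

The main contribution of this paper is to show that, with enough memory, one small eigenvalue of the Hessian at the minimizer costs MLBFGS only a logarithmic factor in its asymptotic rate. The eigenvalue may even vanish, provided that $f$ has finite order along the null direction. The rate is then $\exp(-c\sqrt k)$. The required memory depends on the bounds for the other eigenvalues and for the initial matrices, and on the Wolfe constants, but not on $n$.

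The closest earlier result concerns the conjugate gradient method on a quadratic, where an isolated small eigenvalue costs a logarithmic number of extra iterations [1]. It applies to LBFGS with a fixed initial matrix and exact line searches [10]. Its proof rests on polynomial optimality, which is lost with Wolfe steps. For equations with a singular Jacobian, Decker and Kelley [4] obtained local linear convergence of the full memory Broyden method from suitable initial data. To our knowledge, neither of our two rates was known for LBFGS or MLBFGS with Wolfe steps.

Section 2 recalls the modified secant equation. The convergence theorem is stated and proved in Sect. 3. Section 4 gives the lower bounds, and Sect. 5 concludes.

## 2 The modified secant equation

Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The method of [3] replaces $y_k$ in the secant equation by $\beta_ky_k$, where

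$$\beta_k=\max\Big\{\eta,\ 1+\frac{\phi_k}{y_k^Ts_k}\Big\},\qquad \phi_k=4(f_k-f_{k+1})+2(g_k+g_{k+1})^Ts_k. \tag{1}$$

The safeguard $\eta\in(0,1)$ is due to Zhang and Xu [14]. The resulting update is

$$\mathcal U_k(B)=B-\frac{Bs_ks_k^TB}{s_k^TBs_k}+\beta_k\frac{y_ky_k^T}{y_k^Ts_k}, \tag{2}$$

or, in terms of $H=B^{-1}$,

$$H\mapsto V_k^THV_k+\frac{s_ks_k^T}{\beta_ky_k^Ts_k},\qquad V_k=I-\frac{y_ks_k^T}{y_k^Ts_k}. \tag{3}$$

Taylor's formula with integral remainder gives

$$1+\frac{\phi_k}{y_k^Ts_k}=\frac{\int_0^1(4t-1)\,s_k^TG(x_k+ts_k)s_k\,dt}{\int_0^1 s_k^TG(x_k+ts_k)s_k\,dt}. \tag{4}$$

Hence $\eta\le\beta_k\le3$ for convex $f$, and $\beta_k=1+O(\varepsilon)$ if the curvature along the step is constant up to a relative error $O(\varepsilon)$. We use no other estimates of $\beta_k$, so all results also hold for the standard choice $\beta_k=1$.

We shall need the standard identities

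$$z^T\mathcal U_k(B)z=\min_{t\in\mathbb R}\,(z-ts_k)^TB(z-ts_k)+\beta_k\frac{(y_k^Tz)^2}{y_k^Ts_k},\qquad \frac{\det\mathcal U_k(B)}{\det B}=\frac{\beta_ky_k^Ts_k}{s_k^TBs_k}. \tag{5}$$

By the first, $\mathcal U_k$ preserves the order $\preceq$ of positive definite matrices.

Steps are required to satisfy the Wolfe conditions

$$f_{k+1}\le f_k+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k, \tag{6}$$

where $0<c_1<c_2<1$. They ensure that $y_k^Ts_k>0$.

## 3 Convergence property

We analyze Algorithm 1 of [3], in the following form. The trivial case in which some $g_k$ vanishes is excluded.

**Algorithm 1 (MLBFGS)** Given $x_0$ and $m\ge1$, do the following for $k=0,1,\dots$

1. Choose a symmetric positive definite matrix $B_k^{(0)}=(H_k^{(0)})^{-1}$.
2. Apply $\mathcal U_j$ to it for $j=\max\{0,k-m\},\dots,k-1$, in this order, to obtain $B_k=H_k^{-1}$.
3. Set $x_{k+1}=x_k-\alpha_kH_kg_k$, with any $\alpha_k>0$ for which (6) holds.

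The initial matrices used in practice in [3,7] are

$$H_k^{(0)}=\gamma_kI,\qquad \gamma_k=y_{k-1}^Ts_{k-1}/\|y_{k-1}\|^2\qquad(k\ge1). \tag{7}$$

Uniform convexity is replaced by the following conditions, in which $\chi\ge1$ is a constant.

**Assumption 1**

*(a) The set $\Omega=\{x:f(x)\le f(x_0)\}$ is convex, $f$ is twice continuously differentiable, and $0\preceq G(x)\preceq\chi I$ on $\Omega$.*

*(b) $f$ has a unique minimizer $x^*$, and the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $G(x^*)$ satisfy $\lambda_2\ge1/\chi$.*

*(c) For some even $q\ge2$ and some $a_*>0$, $f$ is $C^q$ near $x^*$ and $f(x^*+\xi v)=f(x^*)+a_*\xi^q+o(\xi^q)$ as $\xi\to0$, where $v$ is a unit eigenvector for $\lambda_1$.*

If $\lambda_1>0$, then (c) is automatic, with $q=2$ and $a_*=\lambda_1/2$. Thus every function admitted in [3] satisfies Assumption 1 for some $\chi$. Given (a) and (b), condition (c) is also automatic for real analytic $f$.

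Put $\Delta_k=f_k-f(x^*)$. The next theorem bounds this error.

**Theorem 1** *Let Assumption 1 hold, and let Algorithm 1 be run with*

$$\chi^{-1}I\preceq B_k^{(0)}\preceq\chi I \tag{8}$$

*and with memory*

$$m\ge4\,(1500\,\Gamma/c_1)^4,\qquad\text{where }\ \Gamma=60\chi^4/(1-c_2)^2. \tag{9}$$

*Then $x_k\to x^*$, and there is a constant $C$, depending only on $m,\chi,c_1,c_2,\eta$, with the following properties.*

*(a) If $\lambda_1>0$, there is a positive integer $N\le C\log(2\chi/\lambda_1)$ such that*

$$\Delta_{k+N}\le\tfrac12\Delta_k \tag{10}$$

*for all sufficiently large $k$, and for all $k$ if $f$ is quadratic. In particular, $\limsup\Delta_k^{1/k}\le2^{-1/N}$. If $f$ is uniformly convex on $\Omega$, the same holds with the scaling (7) in place of (8).*

*(b) If $\lambda_1=0$, then for all sufficiently large $k$,*

$$\Delta_k\le\exp(-\sqrt k/C). \tag{11}$$

*Proof* The main difficulty is slow progress along the narrow valley in direction $v$. We show that there the step sizes, measured over blocks of iterations, cannot have a local maximum: some nearby block is always larger by a fixed factor. This limits a slow phase to logarithmic length.

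**Step 1. Convergence.** We adapt Powell's determinant argument [11]. Assume (8) and put $\omega=\eta(1-c_2)/(1+3\chi^2)$. We claim that for $i\ge0$ and $k\ge i+m$,

$$\prod_{j=i+m}^{k-1}\frac{\alpha_j}{\omega}\ \ge\ \prod_{j=i}^{i+m-1}\frac{\omega\,y_j^Ts_j}{\|s_j\|^2}. \tag{12}$$

Let $E_i=\chi^{-1}I$, and obtain $E_{j+1}$ from $\mathcal U_j(E_j)$ by lowering every eigenvalue above $\chi^{-1}$ to $\chi^{-1}$. Since $\|y_j\|^2\le\chi y_j^Ts_j$, formula (2) shows that at most one eigenvalue is lowered, and that it is at most $\chi^{-1}+3\chi$. By (5),

$$1\ge\frac{\det E_k}{\det E_i}\ge\prod_{j=i}^{k-1}\frac{\eta}{1+3\chi^2}\,\frac{y_j^Ts_j}{s_j^TE_js_j}.$$

For $j<i+m$ we use $s_j^TE_js_j\le\|s_j\|^2$. For $j\ge i+m$ we have $E_{j-m}\preceq B_j^{(0)}$, so monotonicity of the updates gives $E_j\preceq B_j$. Thus

$$s_j^TE_js_j\le-\alpha_jg_j^Ts_j\le\alpha_jy_j^Ts_j/(1-c_2),$$

and (12) follows.

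Formula (2) also gives $B_k\preceq4m\chi I$. By (6), therefore,

$$\alpha_k\le\frac{4m\chi}{c_1}\,\frac{\Delta_k-\Delta_{k+1}}{\|g_k\|^2}. \tag{13}$$

If $\|g_k\|$ were bounded away from zero, then $\alpha_k\to0$, contrary to (12). The set $\Omega$ is compact, since $f$ is convex on it and has a unique minimizer. Hence $\Delta_k\to0$ and $x_k\to x^*$. For the scaling (7) and uniformly convex $f$, condition (8) holds with a larger constant, so convergence follows in the same way.

**Step 2. Rescaling.** Choose orthonormal coordinates $(z,\xi)\in\mathbb R^{n-1}\times\mathbb R$ in which $x^*=0$ and $G(0)=\operatorname{diag}(A,\lambda_1)$, and let $f(0)=0$. For $\Delta>0$ define

$$T=\operatorname{diag}\big(\Delta^{1/2}A^{-1/2},\ q^{-1}(\Delta/a_*)^{1/q}\big),\qquad F(x)=f(Tx)/\Delta .$$

As $\Delta\to0$, the function $F$ converges in $C^2$ on compact sets to

$$F_0(z,\xi)=\tfrac12\|z\|^2+(\xi/q)^q .$$

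This is a simple case of the weighted expansion of convex functions of finite type [12], and we include the argument. Let $P$ be the Taylor polynomial of $f$ of degree $q$. Since $\|T\|$ is at most a constant times $\Delta^{1/q}$, the remainder $(f-P)(Tx)/\Delta$ tends to zero in $C^2$ on compact sets. In $P(Tx)/\Delta$, a monomial of degree $i$ in $z$ and $j$ in $\xi$ carries the factor $\Delta^{i/2+j/q-1}$. By convexity,

$$0\le F(z,\xi)\le\tfrac12F(2z,0)+\tfrac12F(0,2\xi),$$

and the right side stays bounded on compact sets. Hence no monomial with a negative exponent occurs.

The limit is therefore $F_0+\ell(z)\xi^{q/2}$, with $\ell$ linear. If $q=2$, then $\ell=0$ by the choice of coordinates. If $q\ge4$, the second $\xi$-derivative of the limit at $\xi=1$ is nonnegative for every $z$, which again forces $\ell=0$.

From now on, $C$ and the constants in $O(\cdot)$ depend only on $m,\chi,c_1,c_2,\eta$. We fix $\varepsilon>0$, sufficiently small in terms of these five numbers.

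The convex set $K=\{F\le1\}$ contains $0$, so it lies in any prescribed set $\{F_0\le1+\varepsilon'\}$, $\varepsilon'>0$, once $\Delta$ is small. For small $\Delta$ and all $x\in K$ we consequently have

$$\|\nabla^2F(x)-\operatorname{diag}(I,\tau)\|\le\varepsilon\quad\text{for some }\tau=\tau(x)\in[0,1], \tag{14}$$

with $\tau=1/2$ if $q=2$. We also have

$$|\partial_\xi F(x)|=1+O(\varepsilon)\quad\text{if }F(x)\ge1-\varepsilon\text{ and }\|\nabla_zF(x)\|\le2\varepsilon, \tag{15}$$

because these conditions imply $(\xi/q)^q=1+O(\varepsilon)$. For quadratic $f$ we have $F=F_0$, and no smallness of $\Delta$ is needed.

The points $T^{-1}x_k$ form a run of Algorithm 1 on $F$, with the same $\alpha_k$ and $\beta_k$. Each inverse matrix $H$ becomes $\Delta T^{-1}HT^{-1}$. In particular, $I$ becomes

$$D=\operatorname{diag}(A,\lambda),\qquad \lambda=q^2a_*^{2/q}\Delta^{1-2/q}.$$

Here $\lambda=2\lambda_1$ if $q=2$, and $\lambda\to0$ otherwise. We may thus assume that

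$$\chi^{-1}\operatorname{diag}(I,\lambda)\preceq D\preceq2\chi I. \tag{16}$$

An *epoch* starts at an iterate whose error $\Delta$ is small enough for (14)–(16). It ends with the first step that brings the error below $(1-\varepsilon^4)\Delta$. Its other steps are called *inner*. Until the end of Step 6 we consider one epoch, and $x_k,g_k,s_k,y_k,H_k$ denote the rescaled quantities.

Write $x_k=(z_k,\xi_k)$, $g_k=(\zeta_k,\mu_k)$ and $e_k=-g_k^Ts_k=\alpha_kg_k^TH_kg_k$. By (6), the sum of $e_k$ over the inner steps is at most $\varepsilon^4/c_1$. Moreover, (6) and (14) give

$$(1-c_2)e_k\le y_k^Ts_k\le2\|s_k\|^2\le2\alpha_k\|H_k\|e_k, \tag{17}$$

and hence

$$g_k^TH_kg_k\le2\|H_k\|e_k/(1-c_2). \tag{18}$$

**Step 3. One step in the valley.** Call an inner step $k$ *flat* if $\|\zeta_k\|\le2\varepsilon$, and put $t_k=\|z_{k+1}-z_k\|$. For a flat step, (15) and the definition of $e_k$ give

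$$|\xi_{k+1}-\xi_k|\le2e_k+4\varepsilon t_k .$$

In particular $\|s_k\|^2\le t_k^2+\varepsilon(e_k+t_k^2)$. By (14),

$$e_k\ge F(x_{k+1})-F(x_k)-g_k^Ts_k\ge\tfrac12\big(t_k^2-\varepsilon\|s_k\|^2\big).$$

Together with (17), these inequalities yield

$$t_k^2/3\le e_k\le3t_k^2/(1-c_2),\qquad 0<t_k=O(\varepsilon^2). \tag{19}$$

We can therefore write $s_k=t_k(u_k,w_k)$ with $\|u_k\|=1$. From the bound on $\xi_{k+1}-\xi_k$, (14) and (4),

$$w_k=O(\varepsilon),\qquad y_k=t_k\big((u_k,0)+O(\varepsilon)\big),\qquad\beta_k=1+O(\varepsilon). \tag{20}$$

**Step 4. A memory filled with flat steps.** Let $i=k-m$, and suppose that the steps $i,\dots,k$ are flat. We prove that

$$\lambda\le\Gamma t_k^2,\qquad w_i^2\le2\Gamma t_k^2,\qquad\|\zeta_k\|=O(t_k), \tag{21}$$

$$\|\zeta_k\|^2\le2\Gamma t_k^2+2\sqrt\Gamma\,t_k\Big(\sum_{j=i}^{k-1}w_j^2\Big)^{1/2}, \tag{22}$$

and that, for $i<l\le k$ and $Z^2=\sum_{j=i}^l\|\zeta_l-\zeta_j\|^2$,

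$$F(x_i)-F(x_l)\le3\|\zeta_i\|^2+\|\zeta_l\|^2+2\sqrt\Gamma\,t_kZ. \tag{23}$$

It is essential that $\Gamma$ does not depend on $m$.

Before rescaling, $H_k^{(0)}$ lies between $\chi^{-1}I$ and $2\chi I$. This is clear under (8). Under (7) we always have $\gamma_k\ge1/\chi$, and in rescaled quantities $\gamma_k=y_{k-1}^Ts_{k-1}/y_{k-1}^TDy_{k-1}\le2\chi$ by (20). After rescaling, (16) therefore gives

$$\chi^{-2}\operatorname{diag}(I,\lambda)\preceq H_k^{(0)}\preceq4\chi^2I .$$

By (20), each of the $m$ updates (3) has the form $H\mapsto\Pi H\Pi+I-\Pi+O(\varepsilon)$, where $\Pi$ is an orthogonal projection. Hence $\|H_k\|\le5\chi^2$. Now (18) and (19) give

$$2\chi^2g_k^TH_kg_k\le\Gamma t_k^2. \tag{24}$$

Consider the first loop of the two-loop recursion:

$$d_k=g_k,\qquad d_j=V_jd_{j+1},\qquad a_j=s_j^Td_{j+1}/t_j\qquad(j=k-1,\dots,i).$$

Write $d_j=(r_j,\nu_j)$, so that $r_k=\zeta_k$. From (3) and (20),

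$$d_{j+1}-d_j=a_j\big((u_j,0)+O(\varepsilon)\big), \tag{25}$$

$$g_k^TH_kg_k\ge\chi^{-2}\big(\|r_i\|^2+\lambda\nu_i^2\big)+\tfrac12\sum_{j=i}^{k-1}a_j^2 .$$

By (24), $a_j=O(\varepsilon^2)$. After replacing $\xi$ by $-\xi$ if necessary, (15) and (25) then show that $\nu_j=1+O(\varepsilon)$ for all $j$. Setting $R^2=\|r_i\|^2+\sum_ja_j^2$, we obtain

$$R^2+\lambda\le\Gamma t_k^2,\qquad \|r_j\|=O(R)\quad(i\le j\le k). \tag{26}$$

Since $s_j^TV_j=0$, we have $u_j^Tr_j=-w_j\nu_j$. For $j=i$ this gives $w_i^2\le2R^2$, which completes (21). For $i\le j<k$ it gives

$$w_j=-u_j^Tr_j+O(\varepsilon R). \tag{27}$$

By (25) and (27),

$$\|r_{j+1}\|^2-\|r_j\|^2=a_j^2-2a_jw_j+O(\varepsilon R^2).$$

Summing, we get $\|\zeta_k\|^2\le2R^2+2R(\sum_jw_j^2)^{1/2}$, which proves (22).

For (23), note that (20) implies $t_j\le2\|\zeta_{j+1}-\zeta_j\|\le4Z$ when $i\le j<l$. Thus (20) and (27) give

$$\xi_i-\xi_l=-\sum_{j=i}^{l-1}t_jw_j=\sum_{j=i}^{l-1}(\zeta_{j+1}-\zeta_j)^Tr_j+O(\varepsilon RZ).$$

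Summation by parts turns the last sum into

$$(\zeta_l-\zeta_i)^Tr_i+\sum_{j=i}^{l-2}(\zeta_l-\zeta_{j+1})^T(r_{j+1}-r_j).$$

By (25) and the Cauchy–Schwarz inequality, $|\xi_i-\xi_l|\le(1+O(\varepsilon))RZ$. Integrating (14) along the segment from $x_l$ to $x_i$ shows that $\|z_i-z_l\|\le2\|\zeta_i-\zeta_l\|+|\xi_i-\xi_l|$. Convexity and (15) now yield

$$F(x_i)-F(x_l)\le g_i^T(x_i-x_l)\le2\|\zeta_i\|\,\|\zeta_i-\zeta_l\|+(1+O(\varepsilon))|\xi_i-\xi_l| ,$$

and (23) follows from (26).

**Step 5. The time spent in the valley.** The *tail* of the epoch consists of the first inner step with $\|\zeta_k\|\le\varepsilon$ and all later inner steps. The *head* consists of the other inner steps. Either may be empty.

All steps in the tail are flat, by induction. Indeed, a flat step changes $\zeta$ by $O(\varepsilon^2)$, which settles the first $m+1$ steps. After that, (21) gives $\|\zeta_{k+1}\|=O(t_k)=O(\varepsilon^2)$.

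We claim that

$$\text{the tail has at most }C\log(\Gamma/\lambda)\text{ steps.} \tag{28}$$

Put $h=\lfloor m/3\rfloor$, so that $3h\le m\le4h$. Discard the first $m$ steps of the tail. Divide the rest into $p$ consecutive blocks of $h$ steps, ignoring a final incomplete block. Let $S_b$ be the sum of $t_k^2$ over block $b$. By (19) and (21),

$$\lambda/\Gamma\le S_b\le1. \tag{29}$$

Fix $b$ with $2\le b\le p-5$, and let $S=S_{b-1}+\dots+S_{b+5}$. Let $k$ belong to one of the blocks $b-1,b,b+1$. Applying (21) at the indices $k,\dots,k+m-1$ gives $\sum_{j=k-m}^{k-1}w_j^2\le2\Gamma S$. Hence (22) implies

$$\|\zeta_k\|^2\le5\Gamma t_k\sqrt S .$$

By averaging, we can choose $i$ in block $b-1$ and $l$ in block $b+1$ with

$$t_i^2+t_{i+m}^2\le S/h,\qquad t_l^2\le S/h .$$

Then $\|\zeta_i\|^2$ and $\|\zeta_l\|^2$ are at most $5\Gamma S/\sqrt h$. The sum of $\|\zeta_k\|^2$ over the three blocks is at most $5\Gamma S\sqrt{3h}$. Therefore

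$$Z^2\le6h\|\zeta_l\|^2+10\Gamma S\sqrt{3h}\le49\,\Gamma S\sqrt h .$$

Since $l\le i+m$, we may apply (23) with $k=i+m$. With (6) and (19), it gives

$$\frac{c_1}{3}S_b\le F(x_i)-F(x_l)\le20\Gamma Sh^{-1/2}+14\Gamma Sh^{-1/4}\le34\,\Gamma Sh^{-1/4}.$$

By (9), $h^{1/4}\ge1500\Gamma/c_1$, so $S_b\le S/14$. As $S$ has seven terms,

$$\max_{b-1\le b'\le b+5}S_{b'}\ge2S_b .$$

Start at block $\lceil p/2\rceil$ and move repeatedly to a block attaining this maximum. At least $p/10-2$ moves are made before the index leaves $[2,p-5]$. By (29), $2^{p/10-2}\le\Gamma/\lambda$. Since $\Gamma/\lambda\ge30$, this proves (28).

**Step 6. Proof of (a).** Here $q=2$, and the eigenvalues of $\nabla^2F$ on $K$ lie in $[1/3,2]$. We show that the head has at most $m$ steps.

Suppose that the steps $k-m,\dots,k$ are inner and $\|\zeta_k\|>\varepsilon$. For each of these steps,

$$\|s_j\|^2/6\le e_j\le2\|s_j\|^2/(1-c_2).$$

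Thus $s_j$ and $y_j$ are $O(\varepsilon^2)$, and

$$|s_j^Tg_k|\le e_j+\|s_j\|\,\|g_k-g_j\|=O(\varepsilon^2\|s_j\|).$$

It follows that $V_jg_k=g_k+O(\varepsilon^2)$. Since $\|V_j\|\le7$, we get $V_{k-m}\cdots V_{k-1}g_k=g_k+O(\varepsilon^2)$.

Let $\gamma\ge1/\chi$ be the smallest eigenvalue of $H_k^{(0)}$ before rescaling. Under either (7) or (8), the rescaled matrix lies between $\gamma D$ and $\chi^2\gamma D$. From (3) and (16) we obtain

$$g_k^TH_kg_k\ge\gamma\varepsilon^2/(2\chi),\qquad\|H_k\|=O(\gamma).$$

Then (18) gives $\varepsilon^2=O(e_k)=O(\varepsilon^4)$, which is impossible for small $\varepsilon$.

By (28) and $\lambda=2\lambda_1$, every epoch therefore has at most $C\log(2\chi/\lambda_1)$ steps. An epoch can be started at any sufficiently late iterate, or at any iterate if $f$ is quadratic. The error is at least halved by $\lceil\varepsilon^{-4}\rceil$ consecutive epochs, which proves (10).

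**Step 7. Proof of (b).** We return to the original variables. Fix $k_0\ge m$ so large that Steps 2–5 apply for all $\Delta\le\Delta_{k_0}$, with $\|T\|\le1/2$. We also require $\Delta_{k_0}\le1/e$ and $\|x_j-x^*\|\le1$ for $j\ge k_0$. Divide the steps from $k_0$ on into consecutive epochs.

Fix $k>k_0$, put $L=\log(1/\Delta_k)\ge1$, and consider only the steps $j\in[k_0,k)$. They meet at most $CL$ epochs. Each of these has $\lambda\ge\Delta\ge e^{-L}$. By (28), at most $CL^2$ steps lie outside the heads. It remains to bound the number $Q$ of steps in the heads, for which we use three estimates.

- In a head, $\|g_j\|^2\ge\varepsilon^2\Delta/\chi$ and $\Delta_j-\Delta_{j+1}\le\varepsilon^4\Delta$. Hence (13) gives $\alpha_j\le\omega/2$.
- At every step, convexity gives $\|g_j\|\ge\Delta_j$. Hence (13) gives $\alpha_j/\omega\le Ce^L$.
- In a tail, (20) and $\|T\|\le1/2$ give $y_j^Ts_j/\|s_j\|^2\ge\Delta\ge e^{-L}$.

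Delete from $[k_0,k)$ every tail that has at least $m$ steps in this range. What remains consists of at most $CL$ intervals. It contains all the heads and at most $m$ further steps per epoch. Every interval, except one starting at $k_0$, is immediately preceded by $m$ steps of a tail.

Apply (12) to each interval and multiply. This gives

$$2^{-Q}e^{CL^2}\ge c_0\,e^{-CL^2},$$

where $c_0>0$ accounts for the $m$ steps preceding $k_0$ and does not depend on $k$. Thus $k\le CL^2+k_1$, with $k_1$ independent of $k$. For $k\ge2k_1$ this is (11). ∎

## 4 Worst-case examples

This section shows that the logarithm in Theorem 1(a) is necessary, and that some restriction on the memory is necessary as well. We use

$$f(x)=\tfrac12\big(x_{(1)}^2+\lambda_1x_{(2)}^2\big),\qquad B_k^{(0)}=I, \tag{30}$$

with $0<\lambda_1<1$, so that $\chi=1$. The steplengths are chosen to be unfavorable, but they satisfy the strong Wolfe conditions, that is, (6) and $|g_{k+1}^Ts_k|\le c_2|g_k^Ts_k|$.

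**Theorem 2** *Let $m\ge1$, $c_1<1/2$ and $\sigma=\min\{c_2,1-2c_1\}$. There is a constant $C=C(m,\sigma)$ such that the following hold for (30) and all sufficiently small $\lambda_1$.*

*(a) Some run of Algorithm 1 with strong Wolfe steps has $\liminf\Delta_k^{1/k}\ge1-C/\log(1/\lambda_1)$.*

*(b) If $(4m-3)/(4m+1)<\sigma$, some such run has $\liminf\Delta_k^{1/k}\ge1-C\lambda_1$.*

*Proof* Change variables so that $f=\frac12\|x\|^2$ and $H_k^{(0)}=\operatorname{diag}(1,\lambda_1)$. Then $y_k=s_k$ and $\beta_k=1$. We prescribe angles $\psi_k$ and construct a run with $s_k$ parallel to $u_k=(\cos\psi_k,\sin\psi_k)$. Put

$$v_k=(-\sin\psi_k,\cos\psi_k),\qquad\theta_k=\psi_k-\psi_{k-1},\qquad k'=\max\{0,k-m\}.$$

Update $j$ multiplies $H-I$ on both sides by $v_jv_j^T$. For $k\ge1$, therefore,

$$H_k=u_{k-1}u_{k-1}^T+h_kv_{k-1}v_{k-1}^T,\qquad1-h_k=(1-\lambda_1)\cos^2\psi_{k'}\prod_{j=k'+1}^{k-1}\cos^2\theta_j. \tag{31}$$

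Let $x_0=(\cos\psi_0,\lambda_1^{-1}\sin\psi_0)$ and $r_1=v_0^Tx_0$. For $k\ge1$ define

$$x_k=r_k\big(v_{k-1}+h_k\cot\theta_k\,u_{k-1}\big),\qquad r_{k+1}=r_k(1-h_k)\cos\theta_k. \tag{32}$$

Then $H_kx_k$ is parallel to $u_k$. So is $x_{k+1}-x_k$, because $v_k^Tx_k=r_{k+1}=v_k^Tx_{k+1}$. The ratio $\delta_k=u_k^Tx_{k+1}/u_k^Tx_k$ of the final to the initial slope satisfies

$$|\delta_0|\le|\cot\psi_0\cot\theta_1|,\qquad|\delta_k|=\frac{(1-h_k)h_{k+1}|\cot\theta_{k+1}|}{|\tan\theta_k|+h_k|\cot\theta_k|}\quad(k\ge1). \tag{33}$$

If $|\delta_k|\le\sigma$, then $s_k$ is a positive multiple of $-H_kg_k$. It also satisfies the strong Wolfe conditions, since $f_{k+1}-f_k=\frac12(1+\delta_k)g_k^Ts_k$.

Fix a small $\rho>0$, depending on $m$ and $\sigma$. Let $J$ be the largest integer with $\rho^{2J+2}\ge\lambda_1$, and take $\lambda_1$ so small that $J>m+1$. For (b), choose

$$\psi_0=\pi/2-\rho,\qquad\psi_k=(-1)^{k-1}\rho^{\min\{k,J\}}\quad(k\ge1).$$

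For (a), repeat $\psi_0,\dots,\psi_J$ periodically, and count indices from the start of any period. Let $K=J$ in (a) and $K=J+m-1$ in (b). Below, the constants in $O(\cdot)$ and $\asymp$ depend only on $m$.

We have $\cos\psi_0\asymp\rho$ and $\cos\theta_1\asymp\rho$, and in (a) also $\cos\theta_{J+1}\asymp\rho$. All other angles satisfy $|\theta_k|\asymp\rho^{\min\{k-1,J\}}$. From (31),

$$1-h_k=O(\rho^2)\quad(1\le k\le m),\qquad h_k\asymp\rho^{2(k-m)}\quad(m<k\le K+1). \tag{34}$$

By (33), $\delta_0$ and $\delta_1$ are $O(\rho^2)$, in every period. For $2\le k\le K$,

$$|\delta_k|\le\frac{(1-h_k)h_{k+1}}{h_k}\,\Big|\frac{\tan\theta_k}{\tan\theta_{k+1}}\Big|=O(\rho^2)\,O(\rho^{-1}).$$

Hence $|\delta_k|\le\sigma$ for $k\le K$ when $\rho$ is small.

In case (a) this covers the entire run. Consider the factors $(1-h_k)\cos\theta_k$ in one period. Those with $k\le m$ or $k=J+1$ are bounded below in terms of $m$ and $\rho$, by (31). The others are $1-O(\rho^{2(k-m)})$, by (34). Their product is thus at least a positive constant independent of $J$. Since $\Delta_k\ge r_k^2/2$ and $J$ is of order $\log(1/\lambda_1)$, assertion (a) follows from (32).

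In case (b), for $k>K$ we have $|\theta_k|=2\rho^J$, and $h_k$ has the constant value $(4m-3+O(\rho^2))\rho^{2J}$. Then (33) gives

$$|\delta_k|=\frac{4m-3}{4m+1}+O(\rho^2)\le\sigma$$

for small $\rho$. Finally, $r_{k+1}/r_k=1-O(\rho^{2J})$ and $\rho^{2J}<\lambda_1/\rho^4$, which proves (b). ∎

For the constants $c_1=0.01$ and $c_2=0.9$ used in [3], Theorem 2(b) applies to every $m\le9$. On (30), the worst-case asymptotic number of iterations per halving of the error is then at least of order $1/\lambda_1$. For any fixed memory satisfying (9), it is exactly of order $\log(1/\lambda_1)$.

## 5 Conclusion

For bounded initial matrices and a sufficiently large memory, independent of the dimension, the asymptotic rate of MLBFGS depends only logarithmically on a single small Hessian eigenvalue, and this order is sharp. When that eigenvalue vanishes and the objective has finite order along its eigenvector, the error still decreases faster than every power of $k$.

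The threshold (9) has not been optimized and is far above practical memory sizes. For nonquadratic functions we do not estimate the iteration from which the rates hold. In the singular case the rate (11) is weaker than R-linear, we do not know whether it is optimal, and the scaling (7) is covered only after truncation to a fixed positive interval. The case of several small eigenvalues remains open.
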